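# Linear Convergence of Safeguarded Algorithm Models for Generic Definable Nondifferentiable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A rate of convergence is established for the two algorithm models of Polak and Mayne, after a change in their step rule and in their phase I. The problem functions are assumed to be locally Lipschitz and definable (for example, semialgebraic), and the constraints must satisfy the Polak–Mayne constraint qualification. The direction finding maps must satisfy a first order accuracy condition, which is verified for five standard families. Then, for almost every linear perturbation of the cost, every infinite sequence of iterates with an accumulation point converges to a stationary point, and its costs converge Q-linearly. In any compact set, only $O(\log(1/\eta))$ iterates are farther than $\eta$ from the stationary points, uniformly in the starting point. Convexity and Clarke regularity are not assumed, and the limit need not be a minimizer. The constants depend on the problem.

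## 1. Introduction

The steepest descent direction of a locally Lipschitz function varies discontinuously, and a descent method which uses it can jam. Polak and Mayne [P1] showed that many remedies have a common form. The generalized gradient is enlarged to a set $G_\varepsilon f(x)$, the search direction $h$ is the negative of its shortest element, and $\varepsilon$ is reduced until $\|h\|^2\ge\delta\varepsilon$. Their Theorems 2.1 and 3.1 state that all accumulation points are then stationary. They give neither convergence of the sequence nor a rate.

Linear rates have since been proved for particular methods on structured problems. These include smooth constrained problems [P2], convex and weakly convex functions with an error bound [R1, A1], and certain piecewise smooth functions [Z1]. For finite maxima, gradient sampling gives a linear decrease at iterations with favorable samples [H1]. The recent framework of Li and Cui [L2] gives subsequential convergence in general, and a local linear rate for one method on convex composite functions.

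Less is known for general semialgebraic functions. Davis and Jiang [D1] reach accuracy $\eta$ with $O(\log^3(1/\eta))$ subgradients, starting near a local minimizer of a generic function. Kong and Lewis [K1] assume that the shortest element of Goldstein's set [G2] can be computed, and obtain a local rate $\exp(-c\sqrt i)$ under growth conditions. Such conditions are studied further in [G1, L1]. All of these results concern minimizers. Without regularity, however, even generic functions can have stationary points which are neither minimizers nor active strict saddles [B1, Example 2].

In this paper we obtain a linear rate for the algorithm models themselves. We use the usual Armijo test, and try smaller values of $\varepsilon$ whenever the first step achieves too little. For constrained problems we also simplify phase I. The conclusions of [P1] remain valid under their original hypotheses. For generic definable problems and first order direction finding maps, we prove in addition a Q-linear rate at *every* stationary limit, and a logarithmic iteration bound which is uniform in the starting point. For Goldstein's sets on these problems, this replaces a local, nearly linear rate by a linear one which needs no special initialization and allows constraints. We count iterations and direction finding problems. The latter are more expensive than the subgradients counted in [D1], and we do not claim dimension-free constants.

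The division into steps normal and tangent to a manifold comes from [D1]. We use genericity under linear perturbations as in [D4], and the projection formula of [B1, D2]. The main new ingredient is Proposition 3.1(iv). It shows that generically the enlarged sets stay away from the origin off the manifold, even when the function does not increase away from it.

## 2. Unconstrained Optimization

We first consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{2.1}$$
where $f$ is locally Lipschitz. We write $\partial f$ for the generalized gradient [C1], $B$ for the closed unit ball, and $B(x,r)=x+rB$. A point $x$ is *stationary* if $0\in\partial f(x)$. Parameters $\alpha,\beta,\nu\in(0,1)$ and $\delta,\varepsilon_0>0$ are fixed throughout.

*Definable* means definable in a fixed o-minimal structure on the real field. The reader may read "semialgebraic". We use cell decomposition, monotonicity, definable choice and the dimension formula for fibers, all of which are in [D3]. A definable subset of $\mathbb R^n$ with empty interior has dimension less than $n$, and is a nowhere dense null set.

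**Definition 2.1** [P1]: Nonempty compact convex sets $G_\varepsilon f(x)$, $\varepsilon\ge0$, form a family of *convergent direction finding (c.d.f.) maps* if

(i) $G_0f=\partial f$;

(ii) $G_\varepsilon f(x)$ is nondecreasing in $\varepsilon$;

(iii) $G_\varepsilon f(x)$ is bounded on bounded sets, and upper semicontinuous in $(\varepsilon,x)$ at every $(0,\hat x)$;

(iv) for all $\hat x$ and all $\varepsilon,\omega>0$, the inclusion $\partial f(x')\subset G_\varepsilon f(x)+\omega B$ holds for all $x,x'$ near $\hat x$.

For a rate, we need the neighborhood in (iv) to be proportional to $\varepsilon$, and we need an outer bound on the sets.

**Definition 2.2:** A c.d.f. family is of *first order* if it satisfies (v) and at least one of (vi-a), (vi-b).

(v) For every bounded $X$ and $\omega>0$ there is $\kappa>0$ such that $\partial f(x')\subset G_\varepsilon f(x)+\omega B$ whenever $x\in X$, $0<\varepsilon\le\varepsilon_0$ and $\|x'-x\|\le\kappa\varepsilon$.

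(vi-a) There is a definable, locally Lipschitz perturbation function $F:\mathbb R^n\times\mathbb R^l\to\mathbb R$, with $F(\cdot,0)=f$, such that
$$G_\varepsilon f(x)\subset\operatorname{co}\{\xi\mid(\xi,\xi')\in\partial F(x,v)\text{ for some }\xi'\text{ and some }\|v\|\le\varepsilon\}.$$

(vi-b) For every bounded $X$ there is $K$ such that, for $x,y\in X$, $\varepsilon\le\varepsilon_0$ and $\xi\in G_\varepsilon f(x)$,
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-K(\varepsilon+\|y-x\|^2).$$

**Proposition 2.1:** The following are first order c.d.f. families.

a) For definable $f$, Goldstein's sets $\operatorname{co}\bigcup_{y\in B(x,\varepsilon)}\partial f(y)$.

b) For $f=\phi\circ g$, the sets $\operatorname{co}\bigcup_{\|v\|\le\varepsilon}g'(x)^T\partial\phi(g(x)+v)$, with any norm on $v$. Here $g$ is $C^1$, $\phi$ is locally Lipschitz, both are definable, and $\partial f(x)=g'(x)^T\partial\phi(g(x))$ for all $x$, as in [P1, Assumption 2.1].

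c) For convex $f$, the $\varepsilon$-subdifferentials.

d) For $f(x)=\max_{u\in\Omega}\zeta(x,u)$, the sets $\operatorname{co}\{\nabla_x\zeta(x,u)\mid\zeta(x,u)\ge f(x)-\varepsilon\}$. Here $\Omega$ is compact, and $\zeta$, $\nabla_x\zeta$, $\nabla_x^2\zeta$ are continuous.

e) For the largest eigenvalue $f(x)$ of a $C^2$ Hermitian matrix $Q(x)$, the sets $\operatorname{co}\{\nabla_x\langle u,Q(x)u\rangle\mid u\in V_\varepsilon(x),\ \|u\|=1\}$. Here $V_\varepsilon(x)$ is spanned by the eigenvectors whose eigenvalues are at least $f(x)-\varepsilon$.

**Proof:** Properties (i) and (ii) are standard. In a)–d) the maps are locally bounded and have closed graphs in $(\varepsilon,x)$, which gives (iii). The sets in e) are contained in those of d) for $\zeta(x,u)=\langle u,Q(x)u\rangle$, so (iii) holds for them too. Property (iv) follows from (ii) and (v).

To prove (v), let $\|x'-x\|\le\kappa\varepsilon$, and let $L$ be a Lipschitz constant for the data on a large ball. In a), take $\kappa=1$. In b), $\|g(x')-g(x)\|\le\varepsilon$ if $L\kappa\le1$, and $g'$ is uniformly continuous on bounded sets. In c), a subgradient at $x'$ is a $2L\kappa\varepsilon$-subgradient at $x$. In d), a maximizer $u$ at $x'$ satisfies $\zeta(x,u)\ge f(x)-2L\kappa\varepsilon$, and $\nabla_x\zeta$ is Lipschitz in $x$. In e), the same inequality shows that the component of $u$ orthogonal to $V_\varepsilon(x)$ has squared norm at most $2L\kappa$. In each case (v) holds for small $\kappa$.

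Condition (vi-a) holds in a) with $F(x,v)=f(x+v)$. In b) it holds with $F(x,v)=\phi(g(x)+v)$, after rescaling $v$. The chain rule for $F$ is exact in both cases because the inner maps are $C^1$ submersions. Condition (vi-b) is immediate in c). In d) and e) it follows from $f(y)\ge\zeta(y,u)$ and Taylor's formula. ∎

As in [P1], let $E=\{0\}\cup\{\varepsilon_0\nu^k\mid k=0,1,\dots\}$, and define
$$h_\varepsilon(x)=-\arg\min\{\|\xi\|\mid\xi\in G_\varepsilon f(x)\},\qquad
\varepsilon(x)=\max\{\varepsilon\in E\mid\|h_\varepsilon(x)\|^2\ge\delta\varepsilon\}.\tag{2.2}$$
The norm $\|h_\varepsilon(x)\|$ is nonincreasing in $\varepsilon$.

**Algorithm Model 2.1.**

*Parameters:* $\alpha,\beta,\nu,\delta,\varepsilon_0$, and a c.d.f. family.

*Data:* $x_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* If $\varepsilon(x_i)=0$, stop. Otherwise set $\varepsilon=\varepsilon(x_i)$.

*Step 2:* With $h=h_\varepsilon(x_i)$, find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that
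$$f(x_i+\lambda h)-f(x_i)\le-\alpha\lambda\|h\|^2,\tag{2.3}$$
and record the point $x_i+\lambda h$.

*Step 3:* Let $y$ minimize $f$ over the points recorded in this iteration. If $f(x_i)-f(y)<\alpha\delta\varepsilon$, replace $\varepsilon$ by $\nu\varepsilon$ and go to Step 2.

*Step 4:* Set $x_{i+1}=y$, increase $i$ by one and go to Step 1.

There are two changes from [P1]. The test (2.3) has $\|h\|^2$ in place of $\delta\varepsilon(x_i)$, and the safeguard in Step 3 is added.

For $a\in\mathbb R^n$, put $f_a(x)=f(x)-\langle a,x\rangle$ and $G_\varepsilon f_a=G_\varepsilon f-a$.

**Theorem 2.1:** Let $f$ be definable and locally Lipschitz, with a first order c.d.f. family. There is a definable set $Z\subset\mathbb R^n$ of dimension less than $n$ such that, for every $a\notin Z$, the function $f_a$ has finitely many stationary points, and Algorithm Model 2.1 applied to $f_a$ has the following properties.

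a) For every compact $X$ there is $C_X$ such that, for every starting point and every $\eta\in(0,1/2]$, at most $C_X\log(1/\eta)$ iterates lie in $X$ at a distance greater than $\eta$ from all stationary points.

b) Every infinite sequence of iterates with an accumulation point $\hat x$ converges to $\hat x$, and $\hat x$ is stationary. With $\Delta_i=f_a(x_i)-f_a(\hat x)$, for all large $i$,
$$\Delta_{i+1}\le\theta\Delta_i,\qquad\|x_i-\hat x\|^2\le C\Delta_i,\qquad\Delta_i/C\le\varepsilon(x_i)\le C\Delta_i.\tag{2.4}$$
The constants $\theta\in(0,1)$ and $C$ do not depend on the starting point.

c) For such a sequence, suppose that $\varepsilon(x_i)$ is found by searching $E$ from $\varepsilon(x_{i-1})$. Then $O(\log(1/\eta))$ directions $h_\varepsilon$ are computed before $\Delta_i\le\eta$.

The exceptional set cannot be omitted. For $f(x)=x^4$ and $a=0$, every step has length at most $4|x_i|^3$, so convergence from a small $x_0\ne0$ is sublinear.

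Definition 2.1 alone is not sufficient either. Take $f(x)=x^2/2$ and $G_\varepsilon f(x)=[x-r(\varepsilon),x+r(\varepsilon)]$, where $r$ is continuous and increasing, with $r(\varepsilon_0\nu^k)=1/(k+1)$. If $t=|x-a|>0$ is small and $\varepsilon(x)=\varepsilon_0\nu^k$, then
$$1/(k+1)<t<1/k+(\delta\varepsilon_0\nu^{k-1})^{1/2}.$$
Hence $|h_{\varepsilon(x)}(x)|=O(t^2)$. The unit step is accepted and ends the iteration, so convergence is sublinear for every $a$.

Theorem 2.1 is the case without constraints of Theorem 3.2. The rest of this section establishes the facts about a single function which the proof requires.

Let $F:\mathbb R^d\to\mathbb R$ be definable and locally Lipschitz. By monotonicity, its one-sided directional derivative $dF(z,w)$ exists. It is definable, and it is Lipschitz and positively homogeneous in $w$. For a submanifold $M$ and $z\in M$, let $\Pi_z$ be the orthogonal projection on the tangent space, $N_z$ the normal space, and $\nabla_MF(z)$ the gradient of $F|_M$. We call a definable $C^2$ submanifold $M$ *adapted* to $F$ if $F|_M$ is $C^2$ and each point of $M$ has a neighborhood $W$ and a constant $C$ such that
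$$\|\Pi_z\xi-\nabla_MF(z)\|\le C\|y-z\|\quad\text{for }z\in M\cap W,\ y\in W,\ \xi\in\partial F(y).\tag{2.5}$$

**Fact 2.1** [B1, Theorem 1]: $\mathbb R^d$ is a finite disjoint union of manifolds adapted to $F$.

In [B1], (2.5) is stated for $y\notin M$. For $y\in M$ it is clear if $M$ is open. Otherwise $M$ is a null set, which may be ignored in forming $\partial F(y)$ from limits of gradients [C1, Theorem 2.5.1], and (2.5) follows by taking limits and convex hulls. Projecting (2.5) once more shows that every definable $C^2$ submanifold of an adapted manifold is adapted.

**Fact 2.2:** Let $M$ be adapted to $F$ and let $\hat z\in M$. As $z\to\hat z$ in $M$ and $w\to0$,
$$F(z+w)-F(z)=dF(\hat z,w)+o(\|w\|).$$

**Proof:** For $z=\hat z$ this holds because $F$ is Lipschitz and directionally differentiable. In general, join $\hat z$ to $z$ by a $C^1$ curve $z(\tau)$ in $M$ of length at most $2\|z-\hat z\|$. For almost every $\tau$, the derivative of $F(z(\tau)+w)-F(z(\tau))$ equals $\langle\xi-\nabla_MF(z(\tau)),z'(\tau)\rangle$ for some $\xi\in\partial F(z(\tau)+w)$. By (2.5), the total change along the curve is at most $2C\|w\|\|z-\hat z\|$. ∎

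**Fact 2.3:** Let $U$ be a nonempty open set. Let $v(a,t)$ be definable on $U\times(0,1)$, with a finite limit $v_0(a)$ as $t\downarrow0$. Then $t\,\partial_tv(a,t)\to0$ for every $a$. Moreover, there are a nonempty open $U'\subset U$ and $t_0>0$ such that $v$ is $C^1$ on $U'\times(0,t_0)$, $v_0$ is $C^1$ on $U'$, and $\nabla_av(a,t)\to\nabla v_0(a)$ for all $a\in U'$.

**Proof:** This is standard, but the proof is short. By monotonicity, $t\,\partial_tv$ has a limit in $[-\infty,\infty]$. A nonzero limit would make $v$ unbounded.

Cell decomposition gives the smoothness on some $U'\times(0,t_0)$. For a coordinate direction $e$, an integer $k>1/t_0$ and either sign, consider the definable set
$$\{a\in U'\mid\pm\partial_e(v-v_0)(a,t)>1/k\text{ for all }t<1/k\}.$$
It contains no segment in the direction $e$, since $v-v_0\to0$ at both ends. It is therefore null. Outside these countably many sets the derivatives converge as claimed. The set where they converge is definable and of full measure, so it has an interior. ∎

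For $\hat z\in M$ and $w\in\mathbb R^d$, let $DF(\hat z,w)$ be the convex hull of all limits of gradients $\nabla F(z_k+t_kw_k)$, where $z_k\to\hat z$ in $M$, $t_k\downarrow0$ and $w_k\to w$. This map is definable. The next fact is related to the results of [S1] on limits of gradients in definable families.

**Fact 2.4:** Let $M$ be adapted to $F$ and let $\hat z\in M$. Let $w(a)$ and $\xi(a)\in DF(\hat z,w(a))$ be definable functions on a nonempty open set. Then, on some nonempty open subset, $w(a)$ and $dF(\hat z,w(a))$ are $C^1$, and for every direction $e$,
$$dF(\hat z,w(a))=\langle\xi(a),w(a)\rangle,\qquad
\partial_e\big[dF(\hat z,w(a))\big]=\langle\xi(a),\partial_ew(a)\rangle.\tag{2.6}$$

**Proof:** By Carathéodory's theorem and definable choice, we may suppose that each $\xi(a)$ is itself a limit of gradients. For given $a$ and $t$, take the infimum of
$$\|z-\hat z\|+\|u-w(a)\|+\|\nabla F(z+tu)-\xi(a)\|$$
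over all $z\in M$ and all $u$ for which the gradient exists. This infimum is definable and has lower limit zero as $t\downarrow0$, so it tends to zero. Definable choice gives functions $z(a,t)\in M$ and $u(a,t)$ such that, with $y=z+tu$,
$$z\to\hat z,\qquad u\to w(a),\qquad\nabla F(y)\to\xi(a).$$
By Fact 2.2, $v(a,t)=[F(y)-F(z)]/t$ tends to $dF(\hat z,w(a))$.

Apply Fact 2.3 successively to $v$ and to the coordinates of $z$ and $u$. The chain rule gives
$$v+t\,\partial_tv=\langle\nabla F(y),u+t\,\partial_tu\rangle+\langle\nabla F(y)-\nabla_MF(z),\partial_tz\rangle,$$
$$\partial_ev=\langle\nabla F(y),\partial_eu\rangle+t^{-1}\langle\nabla F(y)-\nabla_MF(z),\partial_ez\rangle.$$
The derivatives of $z$ are tangent to $M$. By (2.5), the last terms of the two formulas are bounded by $C\|u\|\,\|t\,\partial_tz\|$ and $C\|u\|\,\|\partial_ez\|$. Both tend to zero, the second because $\hat z$ does not depend on $a$. Letting $t\downarrow0$ gives (2.6). ∎

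We now transfer these facts to direction finding maps. Call $M\subset\mathbb R^n$ *adapted to a first order family* if it is adapted to $f$ and, when (vi-a) is used, $M\times\{0\}$ is adapted to $F$. By Fact 2.1 and cell decomposition, $\mathbb R^n$ is a finite disjoint union of such manifolds.

**Lemma 2.1:** Let $f$ be definable and locally Lipschitz, and let $M$ be adapted to a first order family for $f$.

a) Let $\hat z\in M$. For $z\in M$ and $x$ near $\hat z$, small $\varepsilon>0$ and $\xi\in G_\varepsilon f(x)$,
$$\|\Pi_z\xi-\nabla_Mf(z)\|\le C\sqrt{\varepsilon+\|x-z\|}.\tag{2.7}$$

b) There is a definable map $D$ on $M\times\mathbb R^n$, with convex values $D(\hat z,w)\subset\partial f(\hat z)$, which has two properties. First, Fact 2.4 holds with $f$ and $D$ in place of $F$ and $DF$. Second, $D(\hat z,w)$ contains every limit of vectors
$$\xi_k\in G_{\varepsilon_k}f(z_k+t_kw_k),\quad\text{where } z_k\to\hat z\text{ in }M,\ t_k\downarrow0,\ w_k\to w,\ \varepsilon_k/t_k\to0.\tag{2.8}$$

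**Proof:** By (iii), the limits in (2.8) lie in $\partial f(\hat z)$. It therefore suffices to construct $D$ without the inclusion and then intersect with $\partial f(\hat z)$.

Suppose that (vi-a) holds. Part a) follows from (2.5) for $F$ and $M\times\{0\}$. Let $D(\hat z,w)$ be the projection of $DF((\hat z,0),(w,0))$ on $\mathbb R^n$. The first property is Fact 2.4. Up to an error tending to zero, $\xi_k$ is the projection of a convex combination of $n+l+1$ gradients of $F$ at points $(z_k,0)+t_k((w,0)+o(1))$. Passing to a subsequence gives the second property.

Suppose that (vi-b) holds. Let $t=\sqrt{\varepsilon+\|x-z\|}$, and let $e$ be a unit tangent vector at $z$. Apply (vi-b) at a point $y=z+te+O(t^2)$ of $M$. This gives $t\langle\xi-\nabla_Mf(z),e\rangle\le Ct^2$, which proves a). Put
$$D(\hat z,w)=\{\xi\mid df(\hat z,w')\ge df(\hat z,w)+\langle\xi,w'-w\rangle\text{ for all }w'\}.$$
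The second property follows from (vi-b) at $y=z_k+t_kw'$ and Fact 2.2. Taking $w'=0$ and $w'=2w$ gives the first identity in (2.6). The other holds wherever the functions involved are $C^1$, because $a'\mapsto df(\hat z,w(a'))-\langle\xi(a),w(a')\rangle$ has a minimum at $a'=a$. ∎

## 3. Constrained Optimization

We now consider
$$\min\{f^0(x)\mid f^j(x)\le0,\ j=1,\dots,m\},\tag{3.1}$$
where each $f^j$ is locally Lipschitz and has a c.d.f. family. Let $\psi=\max_{j\ge1}f^j$, with $\psi\equiv-1$ if $m=0$, and let $\psi_+=\max\{0,\psi\}$. Define
$$I_\varepsilon(x)=\{j\ge1\mid f^j(x)\ge\psi_+(x)-\varepsilon\},\qquad
J_\varepsilon(x)=\begin{cases}I_\varepsilon(x),&\psi(x)>0,\\ \{0\}\cup I_\varepsilon(x),&\psi(x)\le0,\end{cases}$$
$$H_\varepsilon(x)=\operatorname{co}\bigcup_{j\in J_\varepsilon(x)}G_\varepsilon f^j(x).$$
Define $h_\varepsilon(x)$ and $\varepsilon(x)$ by (2.2), with $H_\varepsilon(x)$ in place of $G_\varepsilon f(x)$. Then
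$$\langle\xi,h_\varepsilon(x)\rangle\le-\|h_\varepsilon(x)\|^2\quad\text{for all }\xi\in H_\varepsilon(x).\tag{3.2}$$
A point $x$ is *stationary* if it is feasible and $0\in H_0(x)$.

At feasible points these are the directions of [P1]. At infeasible points we use only the phase I direction of [P1], without the cross-over term.

**Algorithm Model 3.1.** Carry out Steps 0–4 of Algorithm Model 2.1 with the directions just defined and the following conventions.

*Phase I:* If $\psi(x_i)>0$, use $\psi$ in place of $f$.

*Phase II:* If $\psi(x_i)\le0$, use $f^0$ in place of $f$, and require in Step 2 that also $\psi(x_i+\lambda h)\le0$.

A number $\lambda>0$ which passes the test of Step 2 will be called *acceptable*. We keep the constraint qualification of [P1].

**Assumption 3.1:** If $\psi(x)\ge0$, then $0\notin\operatorname{co}\bigcup_{j\in I_0(x)}\partial f^j(x)$.

We first check, by the argument of [P1], that the changes preserve the original conclusions. Neither definability nor Definition 2.2 is needed for this.

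**Theorem 3.1:** Under Assumption 3.1, every iteration of Algorithm Model 3.1 is finite, and the model stops exactly at stationary points. Every accumulation point of an infinite sequence of iterates is stationary. The number of infeasible iterates in a given compact set is bounded independently of $x_0$ and $f^0$.

**Proof:** Consider either feasible points $x$ near a feasible nonstationary $\hat x$, or infeasible points $x$ near an $\hat x$ with $\psi(\hat x)\ge0$. Let $\hat J$ be $\{0\}\cup I_0(\hat x)$ in the first case and $I_0(\hat x)$ in the second. Then $0\notin\operatorname{co}\bigcup_{j\in\hat J}\partial f^j(\hat x)$, and $J_\varepsilon(x)\subset\hat J$ for small $\varepsilon$. By (iii), there is a positive $e\in E$ such that $\varepsilon(x)\ge e$ for all these $x$.

The vectors $h=h_{\varepsilon(x)}(x)$ are bounded and satisfy $\|h\|^2\ge\delta e$. Apply (iv) with $\varepsilon=e$ and $\omega=(1-\alpha)\sqrt{\delta e}$. By Lebourg's mean value theorem [C1] and (3.2), there is $\hat\lambda\in(0,1]$, independent of $x$, such that
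$$f^j(x+\lambda h)-f^j(x)\le-\alpha\lambda\|h\|^2\tag{3.3}$$
for $j\in J_{\varepsilon(x)}(x)$ and $\lambda\le\hat\lambda$. The other constraints satisfy $f^j(x)<\psi_+(x)-e$. After reducing $\hat\lambda$, every $\lambda\le\hat\lambda$ is therefore acceptable. An iteration from $x$ thus decreases $f^0$ in the first case, and $\psi$ in the second, by at least $\alpha\beta\hat\lambda\delta e$.

The same argument at a fixed $x$ shows that Step 2 is finite for each positive $\varepsilon\le\varepsilon(x)$. The loop in Step 3 is finite because the first decrease is positive. At a stationary point all $h_\varepsilon$ vanish, so the model stops.

On a compact set, the decrease of $\psi$ at infeasible points has a uniform positive lower bound. This proves the last assertion. A sequence with an accumulation point $\hat x$ therefore becomes feasible, remains so, and satisfies $f^0(x_i)\downarrow f^0(\hat x)$ from then on. The lower bound on the decrease forces $\hat x$ to be stationary. ∎

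From now on, the $f^j$ are definable, their families are of first order, and Assumption 3.1 holds. Fix a finite partition of $\mathbb R^n$ into manifolds which are adapted to all the families, and on each of which every constraint has constant sign. Let $D^j$ be the maps given by Lemma 2.1. Let $(P_a)$ be problem (3.1) with the cost $f^0_a$.

**Proposition 3.1:** There is a definable set $Z$ of dimension less than $n$ such that, for $a\notin Z$, problem $(P_a)$ has finitely many stationary points. Moreover, if $\hat x$ is one of them and $M$ is the manifold containing it, then:

(i) $\hat x$ is a critical point of $f^0_a|_M$ with nonsingular Hessian;

(ii) the restrictions to $M$ of the maps $\partial f^j$ are continuous at $\hat x$;

(iii) the set $H_0(\hat x)$ of $(P_a)$ contains a neighborhood of the origin in $N_{\hat x}$;

(iv) for every unit $w\in N_{\hat x}$, the origin is not in the convex hull of $D^0(\hat x,w)-a$ and of those $D^j(\hat x,w)$ for which $j\in I_0(\hat x)$ and $df^j(\hat x,w)=0$.

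**Proof:** It suffices to treat one manifold $M$ of feasible points. The set $I=I_0(z)$ is the same for all $z\in M$. Put
$$A_z=\nabla_Mf^0(z)+N_z,\qquad\Sigma=\{(z,a)\mid z\in M,\ a\in A_z\}.$$
Then $\Sigma$ is an $n$-dimensional $C^1$ manifold. By Assumption 3.1, $z$ is stationary for $(P_a)$ exactly when $a$ belongs to the convex set
$$K_z=\partial f^0(z)+\Big\{\sum_{j\in I}\tau_j\xi^j\ \Big|\ \tau_j\ge0,\ \xi^j\in\partial f^j(z)\Big\}.$$
By (2.5) with $y=z$, we have $K_z\subset A_z$.

The points of $\Sigma$ are the pairs for which $z$ is critical for $f^0_a|_M$. The projection $(z,a)\mapsto a$ is singular exactly where the Hessian is singular. Sard's theorem gives (i) outside a definable null set. The critical points are then isolated and form a definable set, so they are finite in number.

For each remaining property, we show that it can fail only on a definable subset of $\Sigma$ of dimension less than $n$. The projections of these subsets are added to $Z$.

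An upper semicontinuous map with compact values in a metric space is continuous on a residual set [F1]. The points where (ii) fails therefore form a definable subset of $M$ with empty interior. The part of $\Sigma$ above it has dimension less than $n$.

For (iii) and (iv), it is enough to show that for each fixed $z$ the exceptional values of $a$ have empty interior in $A_z$. The boundary of $K_z$ in $A_z$ has empty interior. If $a$ is an interior point, then every unit $u\in N_z$ has a positive inner product with some element of $K_z-a$, and hence with some element of $H_0(z)$. Since $H_0(z)$ is a compact convex subset of $N_z$, this gives (iii).

Suppose that (iv) fails at $z$ for all $a$ in a nonempty open subset of $A_z$. By Assumption 3.1, the cost has positive weight in any vanishing convex combination. After making definable choices and shrinking the open set, we obtain a fixed $I'\subset I$, unit vectors $w(a)\in N_z$, and vectors $\xi^j(a)\in D^j(z,w(a))$ such that
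$$a=\xi^0(a)+\sum_{j\in I'}\tau_j(a)\xi^j(a),\qquad df^j(z,w(a))\equiv0\quad(j\in I').$$
Shrink it again so that (2.6) holds for each $j\in\{0\}\cup I'$. For $j\in I'$, the vector $\xi^j(a)$ is then orthogonal to both $w(a)$ and $\partial_ew(a)$. Hence, for every $e\in N_z$,
$$df^0(z,w(a))=\langle a,w(a)\rangle,\qquad\partial_e\big[df^0(z,w(a))\big]=\langle a,\partial_ew(a)\rangle.$$
Differentiating the first identity and subtracting the second gives $\langle e,w(a)\rangle=0$ for all $e\in N_z$. This is impossible for a unit vector $w(a)\in N_z$. ∎

The next result shows that both outcomes of the test in (2.2) are useful. Failure locates a stationary point, while success guarantees a decrease proportional to $\varepsilon$.

**Proposition 3.2:** Let $a\notin Z$ and let $X$ be compact. There is a positive $c\le\min\{1,\delta,\varepsilon_0\}$ such that the following hold for $(P_a)$, for all feasible $x\in X$ and all $\varepsilon\in(0,\varepsilon_0]$.

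a) If $\varepsilon\le c$ and $\|h_\varepsilon(x)\|^2<\delta\varepsilon$, then some stationary point $\hat x$ satisfies
$$\|x-\hat x\|^2+|f^0_a(x)-f^0_a(\hat x)|\le\varepsilon/c.$$

b) If $\|h_\varepsilon(x)\|^2\ge\delta\varepsilon$, then there is $\bar\varepsilon\in[c\varepsilon,\varepsilon]$ such that, for every $\varepsilon'\in[\nu\bar\varepsilon,\bar\varepsilon]$, all $\lambda\le c\varepsilon/\|h_{\varepsilon'}(x)\|^2$ are acceptable for $h_{\varepsilon'}(x)$.

**Proof:** In this proof we write $f^0$ for $f^0_a$. Let $L\ge1$ bound the Lipschitz constants of the $f^j$ and the norms in the sets $G_{\varepsilon_0}f^j$, on a large ball containing $X$ and the stationary points. All points $x$ below are feasible.

*1. Short steps.* Let $\gamma>0$. Take $\kappa\le1/L$ from (v), with $\omega=(1-\alpha)\gamma$. Suppose that $h=h_{\varepsilon'}(x)$ satisfies $\|h\|\ge\gamma$, and that $\lambda\|h\|\le\kappa\varepsilon'$. The mean value theorem and (3.2) give (3.3) for $j\in J_{\varepsilon'}(x)$. The other constraints start below $-\varepsilon'$ and increase by at most $\varepsilon'$. Thus there is $k(\gamma)>0$ such that
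$$\|h\|\ge\gamma\ \Longrightarrow\ \text{all }\lambda\le k(\gamma)\varepsilon'/\|h\|^2\text{ are acceptable}.\tag{3.4}$$

*2. Reduction to a neighborhood.* Choose open neighborhoods of the stationary points, as small as required below. By compactness and Definition 2.1(iii), $\|h_\varepsilon(x)\|$ is bounded away from zero for small $\varepsilon$ and all $x\in X$ outside them. There a) is vacuous for small $c$, and b) follows from (3.4) with $\bar\varepsilon=\varepsilon$. Part b) also follows in this way whenever $\varepsilon$ exceeds a fixed positive number, since $\|h_{\varepsilon'}(x)\|^2\ge\delta\varepsilon$.

It remains to treat small $\varepsilon$ and $x$ near one stationary point $\hat x\in M$. Then $J_\varepsilon(x)\subset\hat J:=J_0(\hat x)$. Let $z$ be a nearest point of $M$ to $x$, and put
$$s=\|x-z\|,\qquad p=\nabla_Mf^0(z).$$
Note that $x-z\in N_z$, and that the constraints with indices in $\hat J$ vanish on $M$.

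*3. Two lower bounds.* We claim that there is $\gamma\in(0,1]$ such that, for $x$ near $\hat x$,
$$0<\varepsilon\le\gamma s\ \Longrightarrow\ \|h_\varepsilon(x)\|\ge\gamma.\tag{3.5}$$
Otherwise there are $x_k=z_k+s_kw_k\to\hat x$, with unit $w_k\in N_{z_k}$, such that $\varepsilon_k/s_k\to0$ and $h_{\varepsilon_k}(x_k)\to0$. Pass to a subsequence on which $w_k\to w\in N_{\hat x}$ and $J_{\varepsilon_k}(x_k)=J$ is constant. For $j\in J\setminus\{0\}$ we have $f^j(z_k)=0$ and $|f^j(x_k)|\le\varepsilon_k$, so $df^j(\hat x,w)=0$ by Fact 2.2. Write $-h_{\varepsilon_k}(x_k)$ as a convex combination of one element from each $G_{\varepsilon_k}f^j(x_k)$, $j\in J$. Taking limits and using Lemma 2.1b contradicts Proposition 3.1(iv).

We also claim that
$$\|p\|\le C\big(\|h_\varepsilon(x)\|+\sqrt{\varepsilon+s}\big).\tag{3.6}$$
If $I_\varepsilon(x)$ is empty, this follows from (2.7). Otherwise write $-h_\varepsilon(x)=\tau\xi+(1-\tau)\zeta$, where $\tau\in[0,1]$, $\xi\in G_\varepsilon f^0(x)$, and $\zeta$ lies in the convex hull of the constraint sets. By Assumption 3.1 and upper semicontinuity, $\|\zeta\|\ge\gamma'$ for a fixed $\gamma'>0$. If $\|h_\varepsilon(x)\|\ge\gamma'/2$, then (3.6) holds because $\|p\|\le L$. If not, then $\tau\ge\gamma'/(2\gamma'+2L)$, and (3.6) follows because (2.7) gives
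$$-\Pi_zh_\varepsilon(x)=\tau p+O(\sqrt{\varepsilon+s}).$$

*4. Proof of a).* Suppose that $\|h_\varepsilon(x)\|^2<\delta\varepsilon\le\gamma^2$. By (3.5), $s\le\varepsilon/\gamma$. By (3.6) and Proposition 3.1(i),
$$\|z-\hat x\|=O(\|p\|)=O(\sqrt\varepsilon),\qquad|f^0(z)-f^0(\hat x)|=O(\varepsilon).$$
Since $|f^0(x)-f^0(z)|\le Ls$, part a) follows.

*5. Long steps.* We claim that there are $\kappa,\mu,\bar\lambda\in(0,1]$ such that, if
$$\|h_\varepsilon(x)\|^2\ge\delta\varepsilon,\qquad0<\varepsilon'\le\mu\varepsilon,\qquad s\le\kappa\varepsilon',\tag{3.7}$$
then all $\lambda\le\bar\lambda$ are acceptable for $h=h_{\varepsilon'}(x)$.

Let $H_0(\hat x)$ contain the ball of radius $\rho>0$ about the origin in $N_{\hat x}$. Let $\omega\in(0,\rho/8]$ be a number to be fixed below, and take $\kappa\le1/L$ from (v). The constants $C_1,C_2,C_3$ below do not depend on $\omega,\kappa,\mu$ or $\bar\lambda$.

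Since $Ls\le\varepsilon'$, we have $J_{\varepsilon'}(x)=\hat J$. By (v) with $x'=z$, and by Proposition 3.1(ii), for $x$ near $\hat x$,
$$\partial f^j(\hat x)\subset G_{\varepsilon'}f^j(x)+2\omega B\qquad(j\in\hat J).\tag{3.8}$$
Since $\|h\|^2\ge\delta\varepsilon$, we also have
$$s\le\sqrt{\varepsilon'+s}\le\sqrt{2\mu/\delta}\,\|h\|.\tag{3.9}$$
Hence (2.7) and (3.6), applied with $\varepsilon'$, give $\|\Pi_z\xi\|\le C_1\|h\|$ for all $\xi\in H_{\varepsilon'}(x)$.

Let $h_N=h-\Pi_zh$. As $N_z$ is close to $N_{\hat x}$, some element of $H_0(\hat x)$ has inner product at least $\frac34\rho\|h_N\|$ with $h_N$. By (3.8), some $\xi\in H_{\varepsilon'}(x)$ therefore satisfies
$$\tfrac12\rho\|h_N\|\le\langle\xi,h_N\rangle=\langle\xi,h\rangle-\langle\Pi_z\xi,h\rangle\le C_1\|h\|^2,$$
where we used (3.2). Thus the normal part of the direction is of second order:
$$\|h_N\|\le C_2\|h\|^2.\tag{3.10}$$

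Now let $j\in\hat J$, $y\in[x,x+\bar\lambda h]$ and $\xi\in\partial f^j(y)$. If $\bar\lambda$ is small and $x$ is near $\hat x$, then $\xi\in\partial f^j(\hat x)+\omega B$. By (3.8), there is $\xi'\in G_{\varepsilon'}f^j(x)$ with $\|\xi-\xi'\|\le3\omega$. Apply (2.5) to $\xi$ and (2.7) to $\xi'$. Together with (3.9), they give
$$\|\Pi_z(\xi-\xi')\|\le C_3(\bar\lambda+\sqrt\mu)\|h\|.$$
Using (3.2) and (3.10), we obtain
$$\begin{aligned}\langle\xi,h\rangle&=\langle\xi',h\rangle+\langle\xi-\xi',h_N\rangle+\langle\Pi_z(\xi-\xi'),h\rangle\\
&\le-\big[1-3C_2\omega-C_3(\bar\lambda+\sqrt\mu)\big]\|h\|^2.\end{aligned}$$
Choose $\omega$, and then $\mu$ and $\bar\lambda$, so that the bracket is at least $\alpha$. The mean value theorem gives (3.3) for $j\in\hat J$ and $\lambda\le\bar\lambda$. The other constraints are negative near $\hat x$. This proves the claim.

*6. Proof of b).* If $s\le\kappa\nu\mu\varepsilon$, take $\bar\varepsilon=\mu\varepsilon$. Then (3.7) holds for every $\varepsilon'\in[\nu\bar\varepsilon,\bar\varepsilon]$, and $c\varepsilon/\|h_{\varepsilon'}(x)\|^2\le c/\delta\le\bar\lambda$ for small $c$.

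If $s>\kappa\nu\mu\varepsilon$, take $\bar\varepsilon=\gamma\kappa\nu\mu\varepsilon$. By (3.5), $\|h_{\varepsilon'}(x)\|\ge\gamma$ for every $\varepsilon'\in[\nu\bar\varepsilon,\bar\varepsilon]$, and (3.4) applies. In both cases b) holds for a sufficiently small $c$, independent of $x$ and $\varepsilon$. ∎

**Theorem 3.2:** Let $f^0,\dots,f^m$ be definable and locally Lipschitz, with first order c.d.f. families, and let Assumption 3.1 hold. Then, for all $a$ outside a definable set of dimension less than $n$, problem $(P_a)$ has finitely many stationary points, and assertions a)–c) of Theorem 2.1 hold for Algorithm Model 3.1, with $f^0_a$ in place of $f_a$. In b), the iterates are feasible from some index on.

**Proof:** Let $a\notin Z$, let $X$ be compact, and take $c$ from Proposition 3.2. Put
$$c_0=\min\{\nu,\beta/\delta\},\qquad c_1=\alpha\delta c_0c,\qquad c_2=\nu cc_1\in(0,1).$$
We first show that every feasible nonstationary iterate $x_i\in X$ satisfies
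$$f^0_a(x_i)-f^0_a(x_{i+1})\ge c_1\varepsilon(x_i).\tag{3.11}$$
Apply Proposition 3.2b with $\varepsilon=\varepsilon(x_i)$. The interval $[\nu\bar\varepsilon,\bar\varepsilon]$ contains some $e\in E$, and $e\ge\nu c\,\varepsilon(x_i)$. If the loop in Step 3 ends before reaching $e$, the decrease is at least $\alpha\delta e$. If it reaches $e$, Step 2 returns $\lambda\ge\beta c\,\varepsilon(x_i)/\|h_e(x_i)\|^2$, and the decrease is at least $\alpha\beta c\,\varepsilon(x_i)$. This proves (3.11). It also shows that the loop ends at the latest when $\varepsilon\le c_0c\,\varepsilon(x_i)$, so the number of executions of Step 2 is bounded.

If, in addition, $\varepsilon(x_i)\le\nu c$, then $\varepsilon(x_i)/\nu$ belongs to $E$ and fails the test in (2.2). By Proposition 3.2a and (3.11), some stationary point $\hat x_i$ satisfies
$$\|x_i-\hat x_i\|^2+|f^0_a(x_i)-f^0_a(\hat x_i)|\le\frac{\varepsilon(x_i)}{\nu c}\le\frac{f^0_a(x_i)-f^0_a(x_{i+1})}{c_2}.\tag{3.12}$$

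a) Theorem 3.1 bounds the number of infeasible iterates in $X$. By (3.11), at most $1+R/c_2$ feasible iterates in $X$ have $\varepsilon(x_i)>\nu c$, where $R$ is the oscillation of $f^0_a$ on $X$.

Every other iterate which is to be counted satisfies (3.12). With $t_i=f^0_a(x_i)-f^0_a(\hat x_i)$, it has $|t_i|\le1$, and the cost decreases by at least $c_2(\eta^2+|t_i|)$. Cover $[-1,1]$ by $[-\eta^2,\eta^2]$ and $O(\log(1/\eta))$ intervals $\pm[2^k\eta^2,2^{k+1}\eta^2]$. The cost decreases along the feasible iterates. Hence, for each stationary point and each interval, at most $1+2/c_2$ indices have that point as $\hat x_i$ and have $t_i$ in that interval. If $S$ is the number of stationary points, a) follows with
$$C_X\le C'(1+R+S)/c^2,\tag{3.13}$$
where $C'$ does not depend on $a$.

b) By Theorem 3.1, the iterates are eventually feasible and all their accumulation points are stationary. The costs converge, and $\lambda\le1$ in (2.3), so
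$$\alpha\|x_{i+1}-x_i\|^2\le\Delta_i-\Delta_{i+1}\to0.$$
If the sequence did not converge to $\hat x$, it would therefore have an accumulation point on every small sphere about $\hat x$. There are only finitely many stationary points, so $x_i\to\hat x$.

Take $X=B(\hat x,1)$. By (3.11), $\varepsilon(x_i)\le\Delta_i/c_1\to0$. Thus (3.12) holds for large $i$, and necessarily $\hat x_i=\hat x$ eventually. It reads
$$\|x_i-\hat x\|^2+\Delta_i\le\frac{\varepsilon(x_i)}{\nu c}\le\frac{\Delta_i-\Delta_{i+1}}{c_2}.$$
This gives (2.4) with $\theta=1-c_2$. Common constants can be chosen for the finitely many possible limits.

c) The test in (2.2) is monotone in $\varepsilon$. Finding $\varepsilon(x_i)$ from $\varepsilon(x_{i-1})$ therefore takes $O(1+|\log(\varepsilon(x_i)/\varepsilon(x_{i-1}))|)$ directions. By (2.4), for large $i$ this is $O(1+\log(\Delta_{i-1}/\Delta_i))$. Step 2 adds a bounded number. Summing over the $O(\log(1/\eta))$ indices with $\Delta_i>\eta$ completes the proof. ∎

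For semialgebraic data, the constant in the iteration bound grows at most polynomially near the exceptional perturbations.

**Corollary 3.1:** In Theorem 3.2, suppose that the $f^j$ and the maps $(\varepsilon,x)\mapsto G_\varepsilon f^j(x)$ are semialgebraic. For every closed ball $X$ there is a nonzero polynomial $P$ such that assertion a) holds with $C_X=1/|P(a)|$ whenever $\|a\|\le1$ and $P(a)\ne0$.

**Proof:** Let $c(a)$ be the supremum of the positive numbers $c\le\min\{1,\delta,\varepsilon_0\}$ for which both assertions of Proposition 3.2 hold. Put $c(a)=0$ if there are none, or if $(P_a)$ has infinitely many stationary points. The assertions persist when $c$ is decreased, and they are first order formulas in the data. Thus $c(\cdot)$ is semialgebraic. By Propositions 3.1 and 3.2 it is positive almost everywhere, and hence it is positive and continuous off the zero set of some nonzero polynomial $P_0$.

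By Łojasiewicz's inequality [B2, Proposition 2.6.4], $P_0(a)^k/c(a)^2$ is bounded on $\{\|a\|\le1,\ P_0(a)\ne0\}$ for some integer $k$. On this set, the quantity $R$ in (3.13) is bounded. So is $S$, since the finite fibers of a semialgebraic family have bounded cardinality. Apply (3.13) with $c=c(a)/2$, and let $P$ be a small multiple of $P_0^k$. ∎

## 4. Conclusion

With the safeguard introduced here, the models of Polak and Mayne support a common rate theorem as well as a common convergence theorem. For definable data, first order direction finding maps and the original constraint qualification, the rate is Q-linear for almost every linear perturbation of the cost. This holds whatever the nature of the stationary limit. We have not determined whether the safeguard can be removed, or whether the same rate holds when the cross-over term of [P1] is retained.
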